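# Hiding a Request Among $m$ Files: Information-Theoretic Converses for Sun-Jafar-type Weak Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sun-Jafar-type weak private information retrieval scheme either downloads the desired file directly or runs a capacity-achieving private scheme on a random subset of the files. Anand et al. recently studied which distribution of the subset size is best within this class. We ask which members of the class are optimal among *all* schemes, for the privacy that they provide. We consider $M$ files on $N$ servers, either $(N,K)$-MDS coded without collusion ($q=K/N<1$) or replicated with $T$-collusion ($q=T/N<1$). Let $m\in[2:M]$ be an integer, and require that, except with probability $\delta$, a coalition assigns posterior probability at most $1/m$ to every file. We prove that the capacity under this pointwise maximal leakage constraint is
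$$\Big(1+(1-\delta/q)_+\,(q+\cdots+q^{m-1})\Big)^{-1}.$$
The converse needs no linearity and no threshold on $q$. It also shows that a scheme mixing direct download with one subset size is unimprovable: no scheme whose queries are garblings of its queries has a higher rate. Without collusion, these are the only unimprovable members of the class. Finally, for $\delta=0$ and real $m$ slightly below an integer, we show that the capacity is unchanged when $T\ge2$, and strictly larger without collusion.

## I. Introduction

In *Private Information Retrieval* (PIR), $N$ servers hold $M$ files, and a client downloads one file without disclosing which. The rate of a scheme is the file size divided by the expected download. The largest rate compatible with perfect privacy is known for replicated non-colluding servers [1], for replicated servers of which any $T$ may collude [2], and for non-colluding servers storing an $(N,K)$ MDS code [3]. It equals $(1+q+\cdots+q^{M-1})^{-1}$, with $q=1/N$, $T/N$ and $K/N$ respectively.

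Weak PIR (WPIR) accepts some leakage in exchange for a higher rate. Schemes have been designed under mutual information leakage ($\mathsf{MIL}$), maximal leakage ($\mathsf{MaxL}$) and $\epsilon$-privacy [4]–[8]. Much less is known about converses. The bounds in [4] restrict the query and answer alphabets, and give the $\mathsf{MaxL}$ capacity for two servers and two files. Bounds under $\epsilon$-privacy appear in [5]. Capacity results exist for a single server [9] and for a converse-induced metric [10]. The recent work [11] prescribes, for each server of a graph-based storage system, a fixed set of files that must remain indistinguishable.

The *Sun-Jafar-type* schemes of Anand et al. [12] apply to all three settings. The client draws a number $M'$ of undesired files from a distribution $\mathsf P_{M'}$, and runs a perfectly private scheme on these files together with the desired one. If $M'=0$, it downloads directly. For constant $M'$ this is a randomized form of the partition scheme of [4]. In [13], the same authors show that the distributions supported on $\{0,M-1\}$ are best *within the class* when $q\le0.79587$ (for $\mathsf{MIL}$) or $q\le0.60199$ (for $\mathsf{MaxL}$). They also give examples beyond these thresholds in which intermediate values of $M'$ do better.

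That analysis compares the members of the class only with each other. In this work, we ask which members are optimal among all schemes. The simplest instance is the constant $M'=m-1$, which leaves $m$ equally likely candidates and pays the download cost of PIR with $m$ files. Is there a cheaper way to hide among $m$ files when $M>m$ files are available? A general scheme may show different candidates to different servers, weight them unequally, and involve files that are not candidates. The converses of [1]–[3] do not cover such schemes, because they exchange one desired index for another, and this requires identical query distributions.

The organization and contributions are as follows.

- Section II describes the two settings that we treat, MDS-coded storage without collusion and replicated storage with $T$-collusion, and reviews the class. Section III states the results.
- Theorem 2 bounds the download of every scheme in terms of a hockey-stick leakage metric. Theorem 3 deduces the capacity under this metric and under pointwise maximal leakage [14], for every integer $m\in[2:M]$ and every leakage budget. The capacity is attained by a distribution supported on $\{0,m-1\}$. The proofs are in Section IV.
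- Theorem 4 shows that these two-point distributions are unimprovable in the sense of Blackwell's order [15]. Without collusion, every other distribution is improvable. The proof is in Section V.
- Theorem 5 concerns real $m$ with no exceptional probability. For $T\ge2$, the capacity is constant on an interval to the left of each integer. Without collusion, there is no such interval. The proof is in Section VI.

We have not found earlier WPIR capacity results under either of our two metrics. The elementary entropy inequalities in the converse are those of [1]–[3]. The new step is to combine them by revealing each file independently with probability $p$ and solving a differential inequality in $p$. Random revealing itself is a standard device, as in Owen's multilinear extension [16] and the area theorem for EXIT functions [17]. Our improved schemes use a construction of Zhu et al. [18].

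*Notations:* We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $(x)_+=\max(x,0)$. For a set $S$, we write $W_S=(W_j)_{j\in S}$, and abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S\cup j$ and $S\setminus j$. For real $m\ge0$,
$$D_m\triangleq\frac{1-q^m}{1-q},\qquad\text{so that}\quad D_m=1+qD_{m-1}\ \text{ for } m\ge 1.$$

## II. System Model and Review of Weak Sun-Jafar-type Schemes

The files $W_1,\dots,W_M$, with $M\ge2$, are independent and uniform, and have $L$ bits each. We treat two settings together.

- **MDS setting** ($1\le K<N$). Each file is a matrix with $K$ columns over a finite field. Its rows, called stripes, are encoded with a linear $(N,K)$ MDS code, and server $n$ stores the $n$-th symbol of every coded stripe. A *coalition* is a single server, and $q=K/N$. The case $K=1$ is replicated storage without collusion.
- **$T$-collusion setting** ($1\le T<N$). Every server stores every file. A coalition is any set of $T$ servers, and $q=T/N$.

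The desired index $\theta$ is uniform on $[M]$. The client generates discrete queries $Q=(Q_1,\dots,Q_N)$ such that $(\theta,Q)$ is independent of the files. Server $n$ returns an answer $A_n$, which is a function of $Q_n$ and its stored data, and whose length is determined by $Q_n$. Correctness requires
$$H(W_\theta\mid A_{[N]},Q,\theta)=0.$$
We write $D$ for the expected total answer length divided by $L$, so the rate is $R=1/D$. The file size is arbitrary, and the answers need not be linear.

Let $\mathcal T$ be a uniformly random coalition, independent of everything else. Its *view* is $X=(\mathcal T,Q_{\mathcal T})$, and its posterior is $\pi_j=\Pr[\theta=j\mid X]$.

**Definition 1.** For a scheme $\mathcal C$ and a real number $m>1$, let
$$\rho_m^{\mathsf{PML}}(\mathcal C)\triangleq\Pr\Big[\max_j\pi_j>\frac1m\Big],\qquad
\rho_m^{\mathsf{HS}}(\mathcal C)\triangleq\frac{m}{m-1}\,\mathbb E\sum_{j=1}^M\Big(\pi_j-\frac1m\Big)_+ .$$

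The pointwise maximal leakage of a view is $\log(M\max_j\pi_j)$ [14]. Thus $\rho_m^{\mathsf{PML}}$ is the probability that this leakage exceeds $\log(M/m)$. Up to the factor $m/(m-1)$, the metric $\rho_m^{\mathsf{HS}}$ is the hockey-stick divergence $E_\gamma(P_{\theta X}\|P_\theta P_X)$ with $\gamma=M/m$ (see [19]). For $m=M$, this divergence is the total variation distance.

**Definition 2.** A scheme $\mathcal C'$ is *at least as private as* $\mathcal C$ if, for every coalition, its queries under $\mathcal C'$ are a garbling of its queries under $\mathcal C$. This means that one channel, not depending on $\theta$, turns the second query distribution into the first for every $\theta$. The scheme $\mathcal C$ is *unimprovable* if no scheme at least as private has a higher rate.

A scheme that is improvable is suboptimal under every metric satisfying data processing, including $\mathsf{MIL}$ and $\mathsf{MaxL}$.

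**Observation 1.** The sum $\sum_j(\pi_j-1/m)_+$ vanishes when $\max_j\pi_j\le1/m$, and never exceeds $1-1/m$. Hence $\rho_m^{\mathsf{HS}}\le\rho_m^{\mathsf{PML}}$. The sum is also convex in $\pi$, and the posterior after a garbling is a conditional expectation of the original posterior. By Jensen's inequality, $\rho_m^{\mathsf{HS}}(\mathcal C')\le\rho_m^{\mathsf{HS}}(\mathcal C)$ whenever $\mathcal C'$ is at least as private as $\mathcal C$.

### A. Review of the schemes from [12]

The client draws $M'\in[0:M-1]$ from $\mathsf P_{M'}$, independently of $\theta$. If $M'=0$, it downloads $W_\theta$ from $K$ uniformly chosen servers (from one server in the $T$-collusion setting), and sends a null query to the others. Otherwise, it chooses a uniform set $B\ni\theta$ of $M'+1$ indices and runs the scheme of [3] or [2] on the files in $B$. The set $B$ can be read from each query.

**Theorem 1** ([12]). *The Sun-Jafar-type scheme with distribution $\mathsf P_{M'}$ has $D=\mathbb E[D_{M'+1}]$. For every coalition, the posterior is*

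- *a point mass, with probability $q\,\mathsf P_{M'}(0)$;*
- *uniform on $[M]$ following null queries, with probability $(1-q)\mathsf P_{M'}(0)$;*
- *uniform on the set $B$ of size $m'+1$, with probability $\mathsf P_{M'}(m')$, for $m'\ge1$.*

**Observation 2.** Let $m\in[2:M]$ be an integer, and let $\mathsf P_{M'}$ be supported on $\{0,m-1\}$. Then
$$\rho_m^{\mathsf{PML}}=\rho_m^{\mathsf{HS}}=q\,\mathsf P_{M'}(0),\qquad D=D_m-D_{m-1}\,q\,\mathsf P_{M'}(0).\tag{1}$$

## III. Problem Formulation and Main Results

For $\mathsf{Metric}\in\{\mathsf{PML},\mathsf{HS}\}$ and $\delta\ge0$, define the capacity
$$C^{\mathsf{Metric}}(m,\delta)\triangleq\sup\big\{R(\mathcal C):\ \rho_m^{\mathsf{Metric}}(\mathcal C)\le\delta\big\}.$$
The supremum is over all correct schemes and all file sizes, whereas the optimization in [13] is over $\mathsf P_{M'}$.

### A. Main results: optimality among all schemes

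**Theorem 2.** *In either setting, every correct scheme satisfies, for every real $m>1$,*
$$D\ \ge\ D_m-D_{m-1}\,\rho_m^{\mathsf{HS}}.$$

**Theorem 3.** *In either setting, for every integer $m\in[2:M]$ and every $\delta\ge0$,*
$$C^{\mathsf{PML}}(m,\delta)=C^{\mathsf{HS}}(m,\delta)=\Big(1+\Big(1-\frac\delta q\Big)_+\big(q+\cdots+q^{m-1}\big)\Big)^{-1}.$$
*The Sun-Jafar-type scheme with $\mathsf P_{M'}(0)=\min(1,\delta/q)=1-\mathsf P_{M'}(m-1)$ attains the capacity.*

For $\delta=0$, the capacity is that of perfect PIR with $m$ files, however large $M$ is.

**Theorem 4.**

*(a) In either setting, a Sun-Jafar-type scheme is unimprovable if the support of $\mathsf P_{M'}$ contains at most one nonzero value.*

*(b) In the MDS setting, every other Sun-Jafar-type scheme is improvable.*

For real $m\in(1,M]$, write $C(m)=C^{\mathsf{PML}}(m,0)$. Theorems 2 and 3 give $1/D_{\lceil m\rceil}\le C(m)\le1/D_m$. Collusion determines what happens just below an integer.

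**Theorem 5.**

*(a) In the $T$-collusion setting with $2\le T<N$, there is $\varepsilon>0$, depending only on $N,T,M$, such that $C(m)=1/D_r$ for every integer $r\in[2:M]$ and every $m\in[r-\varepsilon,r]$.*

*(b) In the MDS setting, $C(m)>1/D_r$ for every integer $r\in[2:M]$ and every $m\in(1,r)$.*

The idea of the converse is as follows. Reveal each file with probability $p$, and let $F(p)$ be the remaining entropy of a coalition's answers. The rate at which $F$ decreases is the sum of the contributions of the individual files. Correctness forces the desired file to contribute a certain amount. If no file has posterior above $1/m$, then on average all the files together contribute at least $m$ times as much. Integrating over $p$ gives the bound, without ever identifying a common set of candidates.

*Note.* The scheme in Theorem 3 treats all coalitions alike. The capacity is therefore the same if the budget $\delta$ is imposed on each coalition separately.

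### B. Examples

**Example 1.** Let $(N,K)=(3,2)$ and $M=4$, so that $q=2/3$ exceeds the $\mathsf{MaxL}$ threshold of [13]. Take $\mathsf P_{M'}(0)=\mathsf P_{M'}(3)=1/2$, which has rate $27/46$. By Theorem 3, no scheme whose servers learn nothing with probability at least $2/3$ has a higher rate. The choices $M'\equiv1$ and $M'\equiv2$ attain $C(2)=3/5$ and $C(3)=9/19$. ∎

**Example 2.** In the same system, take $\mathsf P_{M'}(1)=\mathsf P_{M'}(3)=1/2$, which has rate $27/55\approx0.491$. The construction in Section V, with $\eta=1/9$ and $\lambda=1/16$, is at least as private and has rate $108/215\approx0.502$. The two counter-example distributions in [13] have supports $\{0,2,3\}$ and $\{0,1,3\}$, so they too are improvable. More generally, in the MDS setting, whenever a class-wise optimum under $\mathsf{MIL}$ or $\mathsf{MaxL}$ uses two nonzero values of $M'$, the class falls strictly short of the capacity under that metric. ∎

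## IV. Proof of Theorems 2 and 3: A Converse for All Schemes

Fix a realization of $(\theta,Q)$. For $I\subseteq[N]$ and $S\subseteq[M]$, let $f(I,S)=H(A_I\mid W_S)/L$, where the entropy is over the files alone. Since the files are independent of $(\theta,Q)$, the random variable $f(I,S)$ is a function of $Q_I$.

Put $\kappa=K$ in the MDS setting and $\kappa=1$ in the $T$-collusion setting. Define
$$h(\mathcal T,S)=\kappa f(\mathcal T,S),\qquad g(S)=f([N],S),$$
and let $\bar h(S)$ be the average of $h(\mathcal T,S)$ over all coalitions. Lemma 2 in the Appendix shows that, in every realization,
$$0\le h(\mathcal T,S)-h(\mathcal T,S\cup j)\le1,\qquad h(\mathcal T,[M])=0,\tag{2}$$
$$q\,g(S)\le\bar h(S)\le g(S),\tag{3}$$
$$g(S)=1+g(S\cup\theta)\quad\text{if }\theta\notin S.\tag{4}$$
It also shows that
$$D\ge\mathbb E[\bar h(\varnothing)]/q.\tag{5}$$

For $p\in[0,1]$, write $\beta_s(p)=p^s(1-p)^{M-1-s}$. The contribution of file $j$ to the view $X$ is
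$$\mu_j(p)=\sum_{S\subseteq[M]\setminus j}\beta_{|S|}(p)\,\big[h(\mathcal T,S)-h(\mathcal T,S\cup j)\big].$$
It is a function of $X$, and it lies in $[0,1]$ by (2). The slack in (3) is measured by
$$\tau(p)=\mathbb E\sum_{S\subseteq[M]\setminus\theta}\beta_{|S|}(p)\Big\{\big[\bar h(S)-qg(S)\big]+q\big[g(S\cup\theta)-\bar h(S\cup\theta)\big]\Big\}\ \ge\ 0.\tag{6}$$
Finally, for a given real $m>1$, let
$$y(p)=q+(1-q)p,\qquad w(p)=\frac{q^{m-1}}{y(p)^m},\qquad\varphi_j=\int_0^1w(p)\mu_j(p)\,dp.$$

**Lemma 1.** *Every correct scheme satisfies*
$$D\ \ge\ D_m+\mathbb E\sum_{j=1}^M(1-m\pi_j)\varphi_j+m\int_0^1\frac{w\,\tau}{y}\,dp.\tag{7}$$

*Proof.* Let $S_p$ contain each index independently with probability $p$, independently of everything else. Define the polynomials
$$F(p)=\mathbb E\,h(\mathcal T,S_p),\qquad a(p)=\mathbb E\,h(\mathcal T,S_p\setminus\theta),\qquad b(p)=\mathbb E\,h(\mathcal T,S_p\cup\theta).$$
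They satisfy four identities:
$$F=(1-p)a+pb,\qquad -F'=\mathbb E\sum_j\mu_j,$$
$$a-b=\mathbb E\,\mu_\theta=\mathbb E\sum_j\pi_j\mu_j,\qquad a-qb=q+\tau.$$
The first follows by conditioning on whether $\theta\in S_p$. For the second, give each index its own inclusion probability; the expectation is affine in each of these, and the chain rule applies. The third holds because each $\mu_j$ is a function of $X$. The fourth follows by substituting (4) into (6).

Put $G=q-(1-q)F$ and $\sigma=\mathbb E\sum_j(1-m\pi_j)\mu_j$. The first and fourth identities give
$$(1-q)F+y\,(a-b)=a-qb=q+\tau,$$
that is, $a-b=(G+\tau)/y$. The second and third identities then give
$$G'=(1-q)\big(\sigma+m(a-b)\big)=(1-q)\Big(\sigma+\frac{m(G+\tau)}y\Big).$$
Since $y'=1-q$, this is equivalent to
$$\big(G\,y^{-m}\big)'=(1-q)\,y^{-m}\Big(\sigma+\frac{m\tau}y\Big).$$

We have $y(0)=q$ and $y(1)=1$. Also $G(1)=q$, because $F(1)=0$. Integrating over $[0,1]$ and multiplying by $q^{m-1}/(1-q)$ yields
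$$\frac{F(0)}q-D_m=\int_0^1w\Big(\sigma+\frac{m\tau}y\Big)dp.$$
By (5), $D\ge F(0)/q$, and (7) follows. ∎

*Proof of Theorem 2.* Since $0\le\mu_j\le1$,
$$0\le\varphi_j\le\int_0^1w\,dp=\frac{q^{m-1}}{1-q}\int_q^1y^{-m}\,dy=\frac{D_{m-1}}{m-1}.$$
Hence
$$\mathbb E\sum_j(1-m\pi_j)\varphi_j\ \ge\ -\frac{D_{m-1}}{m-1}\,\mathbb E\sum_j(m\pi_j-1)_+=-D_{m-1}\,\rho_m^{\mathsf{HS}}.$$
The last term of (7) is nonnegative, which proves the theorem. ∎

*Proof of Theorem 3.* By Observation 1, either constraint implies $\rho_m^{\mathsf{HS}}\le\delta$. Correctness gives $D\ge1$. Theorem 2 therefore gives
$$D\ \ge\ \max\{1,\ D_m-\delta D_{m-1}\}=1+(1-\delta/q)_+\,qD_{m-1}.$$
By (1), the stated scheme meets both constraints and attains this value. ∎

## V. Proof of Theorem 4: The Unimprovable Members of the Class

**Part (a).** Let $\mathcal C$ have $\mathsf P_{M'}$ supported on $\{0,m-1\}$, with $m\in[2:M]$. Let $\mathcal C'$ be at least as private. By Theorem 2, Observation 1 and (1),
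$$D(\mathcal C')\ \ge\ D_m-D_{m-1}\rho_m^{\mathsf{HS}}(\mathcal C')\ \ge\ D_m-D_{m-1}\rho_m^{\mathsf{HS}}(\mathcal C)=D(\mathcal C).$$

**Part (b).** Suppose that $\mathcal C$ uses two subset sizes $2\le r_1<r_2$ with probabilities $P_1,P_2>0$.

Lemma 3 in the Appendix gives a private scheme for $r_1$ files with download $D_{r_1}$, in which each server is asked for nothing with probability $\eta=\binom NK^{-r_1}$. Whenever this happens, we send that server the null query, which does not name the set $B$. Choose $\lambda\in(0,P_2]$ such that
$$(P_1+\lambda)(1-\eta)\le P_1.$$

Define $\mathcal C'$ by two changes to $\mathcal C$. It uses the sizes $r_1$ and $r_2$ with probabilities $P_1+\lambda$ and $P_2-\lambda$, and it runs the scheme just described at size $r_1$. We take the number of stripes to be a common multiple of those required by the component schemes. Then
$$D(\mathcal C')=D(\mathcal C)-\lambda(D_{r_2}-D_{r_1})<D(\mathcal C).$$

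A server can simulate its query in $\mathcal C'$ from its query in $\mathcal C$ as follows.

- On a query with $|B|=r_1$, with probability $(P_1+\lambda)(1-\eta)/P_1$, it draws a query of Lemma 3 for the set $B$, conditioned on being non-null. This distribution is the same for all $\theta\in B$. Otherwise it outputs the null query.
- On a query with $|B|=r_2$, it outputs the null query with probability $\lambda/P_2$, and otherwise keeps the query.
- It keeps every other query.

For each $\theta$, every non-null query now has the same probability as in $\mathcal C'$, and hence so does the null query. Thus $\mathcal C'$ is at least as private as $\mathcal C$ and has a higher rate. ∎

## VI. Proof of Theorem 5: Behaviour Below an Integer

### A. Colluding servers

Let $2\le T<N$, and fix an integer $r\in[2:M]$. Consider a scheme whose posteriors are all at most $1/m$, where $m\in[r-\frac12,r]$. We show that $D\ge D_r$ if $r-m$ is small enough. Theorem 3 supplies the matching scheme.

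Equality conditions in PIR converses have been studied before, for instance in [20]. Here we need a quantitative form in which the candidate sets may depend on the coalition.

Apply Lemma 1 with $r$ in place of $m$, also in the definitions of $w$ and $\varphi_j$. Let $B_{\mathcal T}$ be the set of the $r$ indices with the largest posterior, with ties broken by index. The $r-1$ largest posteriors sum to at most $(r-1)/m\le1-\frac1{2r-1}$. Therefore
$$\pi_j\ge\frac1{2rM}\quad(j\in B_{\mathcal T}),\qquad\pi_j\le\frac1{r+1}\quad(j\notin B_{\mathcal T}).\tag{8}$$
Define
$$\Gamma=r\int_0^1\frac{w\tau}y\,dp+\frac1{r+1}\,\mathbb E\sum_{j\notin B_{\mathcal T}}\varphi_j\ \ge0,\qquad
\Omega=\max_{j\in B_{\mathcal T}}\varphi_j-\min_{j\in B_{\mathcal T}}\varphi_j.$$

For $j\in B_{\mathcal T}$, we have $1-r\pi_j\ge1-r/m\ge-(r-m)$, and these $r$ coefficients have a nonnegative sum. Subtracting the smallest $\varphi_j$, which is nonnegative, gives
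$$\sum_{j\in B_{\mathcal T}}(1-r\pi_j)\varphi_j\ge-r(r-m)\,\Omega.$$
For $j\notin B_{\mathcal T}$, (8) gives $1-r\pi_j\ge1/(r+1)$. Thus (7) implies
$$D-D_r\ \ge\ \Gamma-r(r-m)\,\mathbb E\,\Omega.\tag{9}$$
It remains to prove that $\mathbb E\,\Omega\le c\,\Gamma$ for a constant $c=c(N,T,M)$.

From now on, $\mathcal T$ denotes an arbitrary fixed coalition. This affects only constants, because there are finitely many coalitions. We write "$U\approx V$ on $\mathcal E$" if
$$\mathbb E\big[\,|U-V|\,1_{\mathcal E}\big]\le c\,\Gamma$$
for some $c$ depending only on $N,T,M$. If no event is named, $\mathcal E$ is the whole space. Boundedly many such relations may be added or chained, and their events may be united.

Every bracket in (6), and every difference in $\mu_j$, is nonnegative and enters $\Gamma$ with a positive coefficient that depends only on $N,T,M,r$. Also, $g(S)\ge h(\mathcal T,S)$ for every coalition. Hence, for all $S$ and $j$,
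$$\bar h(S)\approx q\,g(S)\quad\text{on }\{\theta\notin S\},\tag{10}$$
$$h(\mathcal T,S)\approx g(S)\quad\text{on }\{\theta\in S\},\tag{11}$$
$$h(\mathcal T,S)\approx h(\mathcal T,S\cup j)\quad\text{on }\{j\notin B_{\mathcal T}\}.\tag{12}$$

**Observation 3 (transfer).** If $U$ is a function of $Q_{\mathcal T}$ and $U\approx0$ on $\{\theta=k\}$, then $U\approx0$ on $\{k\in B_{\mathcal T}\}$. Indeed, by (8),
$$\mathbb E\big[|U|1_{\{\theta=k\}}\big]=\mathbb E\big[|U|\pi_k\big]\ge\frac1{2rM}\,\mathbb E\big[|U|1_{\{k\in B_{\mathcal T}\}}\big].$$

**Step (i): The answers within a coalition are nearly independent.** We claim that, for all $S$,
$$h(\mathcal T,S)\approx\sum_{n\in\mathcal T}f(n,S).\tag{13}$$
By (10) and (16) in the Appendix, the average over coalitions of the nonnegative quantity $\sum_{n\in\mathcal T}f(n,S)-h(\mathcal T,S)$ is $\approx0$ on $\{\theta\notin S\}$. So (13) holds on $\{\theta\notin S\}$. By Observation 3, it holds on $\{B_{\mathcal T}\not\subseteq S\}$.

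On $\{B_{\mathcal T}\subseteq S\}$, repeated use of (12) gives $h(\mathcal T,S)\approx h(\mathcal T,[M])=0$. Each $f(n,S)$ with $n\in\mathcal T$ lies between $0$ and $h(\mathcal T,S)$, so (13) holds on this event as well.

**Step (ii): All servers look alike.** Let $n\ne n'$ be two servers. Since $T<N$, there are two coalitions that differ only by exchanging $n$ and $n'$. Applying (11) and (13) to both gives $f(n,S)\approx f(n',S)$ on $\{\theta\in S\}$.

Since $T\ge2$, some coalition $\mathcal T'$ contains both $n$ and $n'$. The difference $f(n,S)-f(n',S)$ is a function of $Q_{\mathcal T'}$. By Observation 3, it is $\approx0$ on $\{S\cap B_{\mathcal T'}\ne\varnothing\}$.

Let $\mathcal E_S$ be the event that $S$ meets $B_{\mathcal T'}$ for every coalition $\mathcal T'$. Using (13) again, we obtain
$$h(\mathcal T,S)\approx\bar h(S)\quad\text{on }\mathcal E_S.\tag{14}$$
Combining (14), (10), (4) and (11) gives
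$$h(\mathcal T,S)\approx q\big(1+h(\mathcal T,S\cup\theta)\big)\quad\text{on }\mathcal E_S\cap\{\theta\notin S\}.\tag{15}$$

**Step (iii): The coalitions have the same candidates.** Take $S=[M]\setminus k$. Since $r\ge2$, the event $\mathcal E_S$ always occurs.

By (15), $h(\mathcal T,S)\approx q$ on $\{\theta=k\}$, and hence on $\{k\in B_{\mathcal T}\}$ by Observation 3. By (12), $h(\mathcal T,S)\approx0$ on $\{k\notin B_{\mathcal T}\}$. Together with (14), this gives
$$q\,1_{\{k\in B_{\mathcal T}\}}\approx\bar h([M]\setminus k).$$
The right side does not depend on $\mathcal T$. Consequently, the probability that the sets $B_{\mathcal T}$ are not all equal is at most $c\,\Gamma$.

All values of $h$ lie in $[0,M]$. For every $S$, we may therefore replace $\mathcal E_S$ in (15) by $\{S\cap B_{\mathcal T}\ne\varnothing\}$.

**Step (iv): The candidates are symmetric.** For $k\notin S$, the variable
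$$1_{\{S\cap B_{\mathcal T}\ne\varnothing\}}\Big[h(\mathcal T,S)-q\big(1+h(\mathcal T,S\cup k)\big)\Big]$$
is a function of $Q_{\mathcal T}$. By Step (iii), it is $\approx0$ on $\{\theta=k\}$, and hence on $\{k\in B_{\mathcal T}\}$.

Fix an $r$-set $B$ and work on $\{B_{\mathcal T}=B\}$. If $S$ meets $B$, add the elements of $B\setminus S$ one at a time, and finish with $h(\mathcal T,S\cup B)\approx0$. This gives
$$h(\mathcal T,S)\approx qD_{|B\setminus S|}.$$
If $S$ does not meet $B$, then $h(\mathcal T,S)\approx h(\mathcal T,\varnothing)$ by (12).

In both cases, the approximating value depends on $S$ only through $|S\cap B|$. The coefficients defining $\varphi_j$ depend only on $|S|$, so $\varphi_i\approx\varphi_j$ for all $i,j\in B$. Summing over $B$, $i$, $j$ and the coalitions gives $\mathbb E\,\Omega\le c\,\Gamma$.

By (9), $D-D_r\ge\big(1-cr(r-m)\big)\Gamma$. This is nonnegative whenever $r-m\le\varepsilon\triangleq\min\{1/2,\,1/(cM)\}$, which proves part (a). ∎

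### B. Non-colluding servers

We bias a perfectly private scheme towards its cheapest realizations, as in [4], [8]. Choose a uniform $r$-set $B\ni\theta$, name it in every query, and run the scheme of Lemma 3 on $B$. With probability $\lambda\in(0,1)$, condition the client's randomness on the event $\mathcal Z$ of that lemma. This event has probability $\zeta=\binom NK^{-(r-1)}$. The resulting download is
$$(1-\lambda)D_r+\lambda<D_r.$$

Without conditioning, a given query for the set $B$ has the same probability $u$ under every $\theta\in B$. In the biased scheme, its probability lies between $(1-\lambda)u$ and $(1-\lambda)u+\lambda u/\zeta$. Every posterior is therefore at most
$$\frac1r\Big(1+\frac{\lambda}{(1-\lambda)\zeta}\Big).$$
Since $m<r$, this is at most $1/m$ for small $\lambda>0$, which proves part (b). ∎

## VII. Conclusion

For MDS-coded non-colluding servers and for replicated colluding servers, we determined the WPIR capacity under pointwise maximal leakage and hockey-stick leakage at every integer level $m\in[2:M]$. The Sun-Jafar-type schemes supported on $\{0,m-1\}$ attain it, for every storage rate or collusion ratio below one. Without collusion, they are exactly the unimprovable members of their class.

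Several questions remain open. We have not determined $C(m)$ for general non-integer $m$, and our plateau width in Theorem 5(a) is not explicit and may depend on $M$. For $T\ge2$, we have not decided which distributions with two or more nonzero values are unimprovable. Our results also do not give the general capacity under $\mathsf{MIL}$ or $\mathsf{MaxL}$.

## Appendix: Useful Lemmas

**Lemma 2.** *Relations (2)–(5) hold in both settings. In the $T$-collusion setting, every realization also satisfies*
$$\bar h(S)-q\,g(S)\ \ge\ \frac{N-T}{NT}\Big(q\sum_{n=1}^Nf(n,S)-\bar h(S)\Big)\ \ge\ 0.\tag{16}$$
*The expression in parentheses is the average over coalitions of $\sum_{n\in\mathcal T}f(n,S)-h(\mathcal T,S)$.*

*Proof.* Fix a realization of $(\theta,Q)$. The answers are functions of the files, so $h(\mathcal T,[M])=0$. For $j\notin S$, independence of the files gives
$$h(\mathcal T,S)-h(\mathcal T,S\cup j)=\frac\kappa L\,I(A_{\mathcal T};W_j\mid W_S)\le\frac\kappa L\,H(A_{\mathcal T}\mid W_{[M]\setminus j}).$$
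A coalition stores $L/\kappa$ bits of information about $W_j$, so the right side is at most $1$. This proves (2).

If $\theta\notin S$, correctness gives
$$H(A_{[N]}\mid W_S)=H(W_\theta,A_{[N]}\mid W_S)=L+H(A_{[N]}\mid W_{S\cup\theta}),$$
which is (4).

In both settings, $\bar h(S)\le q\sum_nf(n,S)$. This is an equality in the MDS setting, and follows from subadditivity in the $T$-collusion setting. Each answer is at least as long as its entropy, so the case $S=\varnothing$ gives (5).

We now prove (3) in the MDS setting. Subadditivity gives $\bar h(S)=q\sum_nf(n,S)\ge qg(S)$. Given $W_S$, the contents of any $K$ servers are independent, because the files are encoded separately with an MDS code. Their answers are therefore independent, and $g(S)\ge\sum_{n\in I}f(n,S)$ for every $K$-set $I$. Averaging over $I$ gives $g(S)\ge\bar h(S)$.

In the $T$-collusion setting, $\bar h(S)\le g(S)$ by monotonicity. Let $e_i$ be the average of $f(I,S)$ over all $i$-sets $I$, and put $z_i=e_i-e_{i-1}$. Conditioning reduces entropy, so $z_1\ge\cdots\ge z_N$. Hence
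$$e_T-\frac TNe_N=\frac{N-T}N\sum_{i\le T}z_i-\frac TN\sum_{i>T}z_i\ \ge\ \frac{N-T}N\sum_{i\le T}(z_i-z_T)\ \ge\ \frac{N-T}N(z_1-z_T).$$
Also,
$$0\le Te_1-e_T=\sum_{i\le T}(z_1-z_i)\le T(z_1-z_T).$$
Since $e_T=\bar h(S)$, $e_N=g(S)$ and $Te_1=q\sum_nf(n,S)$, these two displays give (16). This includes the remaining half of (3), which is Han's inequality. ∎

The next construction is that of [18], without its reduction of the file length; see also [21]. We include the proof for completeness.

**Lemma 3.** *In the MDS setting, let $B$ be a set of $r\ge2$ files with $N-K$ stripes each. There is a correct scheme for retrieving any $\theta\in B$ with the following properties.*

1. *Its download is $D_r$, and the distribution of each server's query does not depend on $\theta\in B$.*
2. *Each server is asked for nothing with probability $\binom NK^{-r}$.*
3. *On an event $\mathcal Z$ of probability $\binom NK^{-(r-1)}$, exactly $L$ bits are downloaded.*

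*Proof.* Append $K$ all-zero *dummy* stripes to each file, and index the stripes and the servers by $\mathbb Z_N$. For each $j\in B$, the client independently draws a uniform ordered tuple $(v_{j,1},\dots,v_{j,K})$ of distinct elements of $\mathbb Z_N$.

Server $n$ receives these tuples, except that $n$ is added to every entry of the tuple for $\theta$. For each $i\in[K]$, it returns the sum over $j\in B$ of its coded symbol of the stripe named by the $i$-th entry for $j$. It omits the sum if all these stripes are dummies.

Fix $i$. The undesired terms in the $N$ sums form one codeword. At exactly $K$ servers, the stripe $v_{\theta,i}+n$ is a dummy, so the client learns $K$ coordinates of this codeword and can cancel it. The client thus obtains the coded symbol of each real stripe $s$ of $W_\theta$ from server $s-v_{\theta,i}$. As $i$ varies, these are $K$ distinct servers, so every stripe is recovered.

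Each server sees independent uniform tuples, whatever $\theta$ is. Each sum is omitted with probability $q^r$, so
$$D=\frac{NK(1-q^r)}{K(N-K)}=D_r.$$
A tuple consists entirely of dummies with probability $1/\binom NK$, which gives property 2.

Let $\mathcal Z$ be the event that all $r-1$ undesired tuples consist entirely of dummies. On $\mathcal Z$, exactly $N-K$ sums are returned for each $i$. The total is $K(N-K)$ symbols, which is the size of one file. ∎
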